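# A Square-Root Law for Solving Semidefinite Programs through Simpler Conic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semidefinite program (SDP) can be solved through a sequence of linear, second-order cone or other simple conic programs, each built from the solutions of the earlier ones. We determine how long this sequence must be, in an oracle model where the constraints are accessed only through the subproblems. Fix any family of cones that contains the second-order cones, and let $\kappa$ be the best ratio within which one program over the family approximates the $N\times N$ semidefinite cone. Up to logarithmic factors and polynomial changes in subproblem size, the answer is $\sqrt\kappa$. A deterministic algorithm decides feasibility to margin $\epsilon$ with $O(\sqrt\kappa\log N\log(N/\epsilon))$ subproblems. Conversely, when linear inequality constraints are allowed, randomized algorithms need about $\min\{\sqrt\kappa\log(1/\epsilon),\kappa\}$ rounds, even with polynomially many subproblems per round. With equality constraints only, deterministic algorithms need about $\sqrt\kappa$ subproblems at constant margin. As an illustration, polynomial-size subproblems over any cones of barrier parameter at most $\vartheta$ need about $\sqrt{N/\vartheta}$ rounds, and semidefinite blocks of order $\vartheta$ attain this.

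## 1. Introduction

A semidefinite program in standard form is

$$\min_X\ \operatorname{Tr}(CX)\quad\text{s.t.}\quad \operatorname{Tr}(A_iX)=b_i,\ \ i=1,\dots,M,\qquad X\in\mathcal S_N^+, \tag{1.1}$$

where $\mathcal S_N^+$ is the cone of positive semidefinite (PSD) matrices in the space $\mathcal S_N$ of symmetric $N\times N$ matrices. Linear programs (LPs) and second-order cone programs (SOCPs) scale better in practice, which motivates solving (1.1) through a sequence of them. Ahmadi and Hall [1] proposed such a sequence, based on changes of basis. Roig-Solvas and Sznaier [18] added centering steps to obtain global convergence, and suggested using other cones in the same way. Kirschner and de Klerk [11] did so for cones of bounded factor width.

A single small program cannot approximate the PSD cone well [7, 10, 19]. Those bounds do not apply to a sequence of programs chosen adaptively. This leaves open how many subproblems are needed, and which property of a family of cones governs that number.

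This paper shows that the number is essentially the square root of the best approximation ratio of a single program. Any approximation with ratio $\kappa$, however it was constructed, yields an algorithm with about $\sqrt\kappa$ subproblems per digit of accuracy (Theorem 4.3). Conversely, an algorithm that needs only $T$ rounds at constant accuracy implies a single approximation with ratio about $T^2$ (Theorems 5.3 and 5.4). Both directions hold in the oracle model of Section 2.3, and both lose logarithmic factors and a polynomial factor in size.

We work with SDPs in homogeneous form. For a closed convex cone $\mathcal P\subseteq\mathcal S_N$ of constraints, let

$$\lambda^*(\mathcal P)=\sup\{\lambda_{\min}(X):X\in\mathcal P,\ \operatorname{Tr}X=N\}.$$

For $0<\epsilon\le1/4$, the problem $\mathrm{Gap}(\epsilon)$ is to distinguish $\lambda^*\ge\epsilon$ from $\lambda^*\le-\epsilon$. Standard form corresponds to subspaces $\mathcal P$. Indeed, (1.1) has a strictly feasible point of cost below $\gamma$ exactly when some positive definite $\operatorname{diag}(X,t,r)$ satisfies $\operatorname{Tr}(A_iX)=b_it$ and $\operatorname{Tr}(CX)+r=\gamma t$.

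Section 2 reviews earlier work and defines the model. Sections 3 and 4 give the algorithm and its analysis, and Section 5 gives the lower bounds. Section 6 applies both to concrete families. Sections 7 and 8 discuss scope and open questions. Longer proofs are in the appendices.

## 2. Previous Work

Throughout, $N$ exceeds an absolute constant and $c$ denotes positive absolute constants. We write $\langle\cdot,\cdot\rangle$ for the trace inner product and $\|\cdot\|$ for the operator norm. The polar cone is $\mathcal P^\circ=\{Z:\langle Z,X\rangle\le0\ \forall X\in\mathcal P\}$, and $X=X_+-X_-$ is the decomposition into positive and negative parts.

### 2.1. Sequences of relaxations

The method of [1] replaces $X\succeq0$ by $X=U^TYU$, where $Y$ is diagonally dominant (DD) or scaled diagonally dominant (SDD) and $U$ is a Cholesky factor of the previous solution. The centering steps of [18] maximize a sum of logarithms, or equivalently a geometric mean, so they are also SOCPs. Column generation [2] and cutting planes [6] refine inner and outer approximations, respectively. Proximal path following [21] needs $O(\sqrt N\log(N/\epsilon))$ convex quadratic subproblems. Known iteration lower bounds such as [3, 9] concern methods that follow a central path.

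### 2.2. Approximation by a single program

Fix a family $\mathcal K$ of proper cones that contains $\mathbb R_+$ and all second-order cones. The family may depend on $N$.

**Definition 2.1.** A set has *size* at most $s$ if it is an affine image of a bounded set $\{y:F_i(y)\in K_i,\ i=1,\dots,s\}$, with $F_i$ affine and $K_i\in\mathcal K$.

Such sets are compact and convex. Sizes add under intersections and Minkowski sums. Linear equations are free, and a linear inequality or a Euclidean norm bound adds one. Passing from a set $K$ to $[0,M]\cdot K$ adds two.

**Definition 2.2.** A convex set $\mathcal C$ has *ratio* $\kappa\ge1$ if

$$\{X\succeq0:\operatorname{Tr}X=1\}\subseteq\mathcal C\subseteq\{X\succeq-(\kappa/N)I:\operatorname{Tr}X=1\}.$$

We write $\kappa(s)$ for the infimum of the ratios of sets of size at most $s$.

This is the notion of approximation studied in [10, 19]. The constraint $\|X\|_F\le1$ shows that $\kappa(s)\le N$.

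### 2.3. The oracle model

We adapt the black-box framework of [14]. The cone $\mathcal P$ is the intersection of a finite list of constraints, which the algorithm does not see in advance. A *subproblem* of size $s$ is

$$\min\{t:(X,t)\in K,\ X\in\mathcal P\},$$

where the algorithm chooses any $K\subseteq\mathcal S_N\times\mathbb R$ of size at most $s$. Its *answer* is either "infeasible" or the optimal $X$ of least Frobenius norm. The oracle returns the answer and the shortest initial segment of the list that gives the same answer. This segment takes the place of a dual certificate.

In one *round*, the algorithm submits a batch of subproblems. Computation between rounds is unrestricted. The set $K$ need not be an inner or an outer approximation of anything. After adding a large norm bound, the subproblems of Section 2.1 are of this form, as are the Newton steps of barrier methods on a subspace.

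### 2.4. Moment inequalities

Let $g$ be standard Gaussian and $T_\rho f(z)=\mathbb Ef(\rho z+\sqrt{1-\rho^2}\,g)$. Gaussian hypercontractivity [17] states that $\|T_\rho f\|_{L^{1+1/\rho^2}}\le\|f\|_{L^2}$. It implies $\|f\|_{L^r}\le(r-1)\|f\|_{L^2}$ for quadratic $f$ and $r\ge2$.

Put $\nu(Y)=\max\{|\operatorname{Tr}Y|,\|Y\|_F\}$. If $u$ is uniform on the unit sphere of $\mathbb R^n$, then $n\,u^TYu$ is the conditional expectation of $g^TYg$ given $g/|g|=u$. Hence

$$\|n\,u^TYu\|_{L^r}\le|\operatorname{Tr}Y|+\sqrt2\,(r-1)\|Y\|_F\le2r\,\nu(Y). \tag{2.1}$$

## 3. Proposed Algorithm

Let $\mathcal C$ have size $s$ and ratio $\kappa\le N$. Define

$$G=\frac{N}{20000\,\kappa},\qquad \|\Delta\|_G=\max\{\|\Delta\|,\ \|\Delta\|_F/\sqrt G\},$$

and let $\|\cdot\|_G^*$ be the dual norm. Note that $\|I\|_G\le150\sqrt\kappa$.

The algorithm uses steps made of two parts: one bounded in $\|\cdot\|_G$, and one nearly PSD. The following lemma builds both from congruent copies of $\mathcal C$.

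**Lemma 3.1.** There are sets $\mathcal W$ and $\mathcal Z$ of size $O(N^2s)$ such that:

(a) $\mathcal W$ contains the unit ball of $\|\cdot\|_G$, and $\|\Delta\|_G\le13$ on $\mathcal W$.

(b) $\mathcal Z$ contains $\{z\succeq0:\operatorname{Tr}z\le G\}$, and $\|z_-\|_G\le1/8$ on $\mathcal Z$.

*Proof.* See Appendix A.1. ∎

For $\|A\|_G^*=1$, define the set of steps

$$E(A)=\{\Delta+z:\ \Delta\in\mathcal W,\ \langle A,\Delta\rangle\ge1/4,\ z\in\mathcal Z\}.$$

The algorithm keeps positive definite matrices $X\in I+\mathcal P$ and $S\in I+\mathcal P^\circ$, and decreases

$$\Phi(X,S)=\operatorname{Tr}\,(XS)^{-d},\qquad d=\lceil\log_2N\rceil.$$

Its change of basis is the Nesterov–Todd scaling [16]. The potential is a soft maximum, in the spirit of [8].

**Algorithm 1.** Set $X=S=I$. While $X\not\succ I$ and $\operatorname{Tr}S\le N/\epsilon$, repeat:

1. Factor $X=U^TVU$ and $S=U^{-1}VU^{-T}$, with $V$ positive diagonal. Set $A=V^{-2d-1}/\|V^{-2d-1}\|_G^*$.
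2. Solve $\min\{\|H-U^{-T}YU^{-1}\|_F:\ Y\in\mathcal P,\ H\in E(A)\}$. Let $Z=H-U^{-T}YU^{-1}$ be the optimal residual.
3. If $Z=0$, replace $X$ by $X+tY$. Otherwise replace $S$ by $S+tU^{-1}ZU^{-T}$. Choose $t>0$ by line search, so that the new matrix is positive definite and $\Phi$ falls by a factor $1-10^{-9}/\sqrt\kappa$ or better.

Step 2 is one subproblem of size $O(N^2s)$, since its solutions lie in a known bounded set. The matrix $H$ is determined by the answer $Y$.

## 4. Convergence

We must show that the line search succeeds. The proof has two steps.

1. **Step 1:** Show that the subproblem produces a primal or a dual step in $E(A)$.
2. **Step 2:** Show that every step in $E(A)$ decreases $\Phi$.

**Step 1.** The key property is that the cone generated by $E(A)$ contains the interior of its own dual.

**Lemma 4.1.** If $\langle Z,H\rangle>0$ for all $H\in E(A)$, then $tZ\in E(A)$ for some $t>0$.

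*Proof.* See Appendix A.2. ∎

If $Z=0$ in Algorithm 1, then $U^{-T}YU^{-1}\in E(A)$. Suppose $Z\ne0$. The matrix $U^{-T}YU^{-1}$ is the projection of $H$ onto the cone $U^{-T}\mathcal PU^{-1}$. It is therefore orthogonal to $Z$, and $U^{-1}ZU^{-T}\in\mathcal P^\circ$. Optimality of $H$ gives $\langle Z,H'\rangle\ge\langle Z,H\rangle=\|Z\|_F^2>0$ for all $H'\in E(A)$. By Lemma 4.1, a positive multiple of $Z$ lies in $E(A)$.

**Step 2.** The potential is symmetric in its arguments and invariant under the scaling, so one estimate covers both cases.

**Lemma 4.2.** For each $H\in E(A)$ there is $t>0$ with $V+tH\succ0$ and $\Phi(V+tH,V)\le(1-10^{-9}/\sqrt\kappa)\,\Phi(V,V)$.

*Proof.* By Lemma 3.1, discarding $z_+$ gives a matrix $\Delta\preceq H$ with $\|\Delta\|_G\le14$ and $\langle A,\Delta\rangle\ge1/8$. Put

$$v=\lambda_{\min}(V),\qquad a=\|V^{-2d-1}\|_G^*,\qquad t=10^{-4}v/d,\qquad W=tV^{-1/2}\Delta V^{-1/2}.$$

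Then $\|W\|\le1/(2d)$, and $(1+x)^{-d}\le1-dx+4d^2x^2$ for $|x|\le1/(2d)$. We use monotonicity of $\Phi$ in the PSD order and the Lieb–Thirring inequality $\operatorname{Tr}(PQP)^d\le\operatorname{Tr}P^{2d}Q^d$ for $P,Q\succeq0$ [12]. They give

$$\Phi(V+tH,V)\le\operatorname{Tr}V^{-2d}(I+W)^{-d}\le\Phi(V,V)-dta\langle A,\Delta\rangle+\frac{4d^2t^2a}{v}\langle A,\Delta^2\rangle.$$

Since $\|\Delta^2\|_G\le196$, the decrease is at least $4\cdot10^{-6}va$.

Eigenvalues of $V$ above $2v$ contribute at most $N4^{-d}v^{-2d}\le\Phi(V,V)/2$ to $\Phi(V,V)=\operatorname{Tr}V^{-2d}$. Hence $v\operatorname{Tr}V^{-2d-1}\ge\Phi(V,V)/4$. Finally, $a\ge\operatorname{Tr}V^{-2d-1}/\|I\|_G$, so $va\ge\Phi(V,V)/(600\sqrt\kappa)$. ∎

**Theorem 4.3.** Given a set of size $s$ and ratio $\kappa\le N$, Algorithm 1 stops after

$$O\big(\sqrt\kappa\,\log N\,\log(N/\epsilon)\big)$$

subproblems of size $O(N^2s)$, for every closed convex cone $\mathcal P$. It finds a positive definite matrix in $\mathcal P$ or certifies that $\lambda^*(\mathcal P)<\epsilon$. In particular, it solves $\mathrm{Gap}(\epsilon)$.

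*Proof.* Initially $\Phi=N$. While the loop runs, $\lambda_{\min}(XS)\le\lambda_{\min}(X)\|S\|\le N/\epsilon$, so $\Phi\ge(\epsilon/N)^d$. This bounds the number of iterations.

If $X\succ I$, then $X-I$ is a positive definite element of $\mathcal P$. If some $P\in\mathcal P$ has $P\succeq\epsilon I$ and $\operatorname{Tr}P=N$, then $\epsilon\operatorname{Tr}S\le\langle S,P\rangle\le N$. So $\operatorname{Tr}S>N/\epsilon$ certifies $\lambda^*<\epsilon$. ∎

## 5. Lower Bounds

Fix a subproblem size $s$, and set

$$\bar\kappa=\kappa(N^{14}s),\qquad \Lambda=2\cdot10^6\,\frac{N\log N}{\bar\kappa},\qquad\Gamma=8\Lambda .$$

The proof has three steps.

1. **Step 1:** Show that a small set whose quadratic forms are bounded below in most directions is also bounded above in most directions.
2. **Step 2:** Construct a random linear constraint to which small subproblems respond differently from the PSD cone.
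3. **Step 3:** Chain these constraints so that each round uncovers only a few.

**Step 1.** This is the only place where the definition of $\bar\kappa$ is used.

**Lemma 5.1.** Let $N/2\le n\le N$. Let $\mathcal Y\subseteq\{Y\in\mathcal S_n:\nu(Y)\le1\}$ contain $0$ and have size at most $N^5s$. For a uniform unit vector $u$,

$$\Pr\Big[\min_{Y\in\mathcal Y}Nu^TYu<-1\Big]\le\frac1{200}\quad\Longrightarrow\quad\Pr\Big[\max_{Y\in\mathcal Y}Nu^TYu>\Lambda\Big]\le\frac1{1000}.$$

*Proof.* See Appendix B.1. ∎

**Step 2.** Let $Y:\mathcal S_N\to\mathcal S_n$ and $\ell:\mathcal S_N\to\mathbb R$ be linear, with $N/2\le n\le N$. For a uniformly random orthonormal pair $u,v\in\mathbb R^n$, define

$$p=Nu^TY(X)u,\qquad q=Nv^TY(X)v,\qquad h=\ell(X)+100\Gamma\,\nu(Y(X)).$$

When $Y(X)\succeq0$, the constraint $p-\Gamma q\ge\ell$ forces $p\ge\ell$. A small subproblem often satisfies it by making $q$ negative instead.

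**Lemma 5.2.** Take a fixed feasible subproblem of size at most $s+N^4$, counting all its constraints, with answer $X_0$. Add the constraint $p-\Gamma q\ge\ell$. With probability at least $10^{-3}$, the new answer is "infeasible", or is $X_0$, or satisfies $h\ge0$ and $p\le h/8$.

*Proof.* See Appendix B.2. ∎

**Step 3.** We let each constraint supply the right-hand side of the next. Chains of hidden random directions go back to Nemirovski [13], and were used against proximal oracles in [22]. Here the oracle solves an entire conic program, and Lemma 5.2 is what stops it from traversing the chain.

**Theorem 5.3.** Consider a randomized algorithm that submits at most $B$ subproblems of size $s$ per round. Suppose it solves $\mathrm{Gap}(\epsilon)$ with probability at least $2/3$ on every polyhedral cone described by at most $N^4$ linear inequalities, with auxiliary variables allowed. With $L=\log(NB)$, its worst-case number of rounds is at least

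$$c\,\min\left\{\frac{\sqrt{\bar\kappa}\,\log(1/\epsilon)}{L^2},\ \frac{\bar\kappa}{L^3}\right\}.$$

*Proof.* See Appendix B.3. ∎

For deterministic algorithms, equality constraints suffice.

**Theorem 5.4.** A deterministic algorithm that solves $\mathrm{Gap}(1/4)$ on every linear subspace $\mathcal P$ needs at least $c\sqrt{\bar\kappa/\log N}$ subproblems of size $s$ in the worst case.

*Proof.* See Appendix B.4. ∎

**Corollary 5.5 (square-root law).** Let $T=T(N)\ge1$, and let $\tilde O$ hide powers of $\log N$. In the model of Section 2.3, the following are equivalent.

(a) Some set of polynomial size has ratio $\tilde O(T^2)$.

(b) A deterministic algorithm solves $\mathrm{Gap}(\epsilon)$, for all $\epsilon$ and $\mathcal P$, with $\tilde O(T)\log(1/\epsilon)$ polynomial-size subproblems.

(c) A randomized algorithm solves $\mathrm{Gap}(1/4)$ on the cones of Theorem 5.3 in $\tilde O(T)$ rounds of polynomially many polynomial-size subproblems.

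(d) A deterministic algorithm solves $\mathrm{Gap}(1/4)$ on subspaces with $\tilde O(T)$ polynomial-size subproblems.

*Proof.* Theorem 4.3 shows that (a) implies (b), which contains (c) and (d) as special cases. These imply (a) by Theorems 5.3 and 5.4. ∎

## 6. Illustrative Examples

To apply the law to a family, it suffices to estimate $\kappa(s)$. We do so in terms of barriers. Say that a cone has *parameter* at most $\vartheta$ if it has a logarithmically homogeneous self-concordant barrier of parameter at most $\vartheta$. Second-order cones have parameter 2 and exponential cones have parameter 3. PSD cones of order $k$ and proper hyperbolicity cones of degree $k$ have parameter at most $k$.

**Proposition 6.1.** Let $2\le\vartheta\le N$ be an integer.

(a) If every cone in $\mathcal K$ has parameter at most $\vartheta$, then $\kappa(s)\ge cN/(\vartheta\log^2(4\vartheta s))$.

(b) If $\mathcal S_\vartheta^+\in\mathcal K$, then $\kappa(N^4)\le N/\vartheta$.

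*Proof.* See Appendix C. ∎

Part (a) extends the hypercontractive method used by Fawzi [10] for LPs and by Song and Parrilo [19] for small PSD blocks. It places no bound on the dimensions of the cones. Combining it with the three theorems gives the following.

**Corollary 6.2.** Consider polynomial-size subproblems over any cones of parameter at most $\vartheta$, with polynomially many subproblems per round. In the setting of Theorem 5.3, the number of rounds is

$$\Omega\left(\min\left\{\frac{\sqrt{N/\vartheta}\,\log(1/\epsilon)}{\log^3N},\ \frac{N}{\vartheta\log^5N}\right\}\right).$$

In the setting of Theorem 5.4, the number of subproblems is $\Omega(\sqrt{N/\vartheta}/\log^{3/2}N)$. With PSD blocks of order $\vartheta$, $O(\sqrt{N/\vartheta}\,\log N\log(N/\epsilon))$ polynomial-size subproblems suffice.

The case $\vartheta=2$ includes all DD and SDD schemes in the model. No choice of bases, cuts, columns or polynomial-size extended formulations improves the exponent $1/2$ of interior point methods.

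## 7. Discussion

Our results count subproblems. They give no new bound on running time, since each subproblem of Algorithm 1 contains $O(N^2)$ copies of the given approximation. For SOCPs, the algorithm also loses a logarithm against [21]. Its purpose is to work with an arbitrary approximation.

The lower bounds are unconditional within the oracle model. Some restriction on access is necessary, because an algorithm that reads the data directly, such as [20], needs no subproblems at all.

The two lower bounds have different scope. Theorem 5.3 allows randomization and parallelism, but it uses inequality constraints whose slacks the subproblems cannot refer to. Theorem 5.4 applies to standard form, but only to deterministic algorithms at constant margin.

## 8. Conclusion

In the subproblem model, adaptivity replaces an approximation ratio $\kappa$ by about $\sqrt\kappa$ rounds. Up to logarithmic factors and polynomial changes in size, designing a shorter sequence of conic relaxations is therefore equivalent to designing a better single relaxation. It remains open whether the logarithmic gaps can be closed, and whether Theorem 5.4 holds for randomized algorithms.

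## Appendix A. Proofs of Sections 3 and 4

### A.1. Lemma 3.1

Put $G_0=N/\kappa\ge1$, and let $\hat{\mathcal C}$ be the cone generated by $\mathcal C$. It contains $\mathcal S_N^+$, and its elements satisfy $\operatorname{Tr}X\ge0$ and $X\succeq-(\operatorname{Tr}X/G_0)I$.

Let $f\in\{\pm1\}^N$ have unbiased, 4-wise independent entries and support of cardinality $O(N^2)$ [4]. Put $D_f=(I+ff^T)^{1/2}$.

Call $\Delta$ *admissible* if $\|\Delta\|\le1$ and $\|\Delta\|_F^2\le G_0$. Then $W=(I+\Delta)^{1/2}-I$ is also admissible. Define $b_f=(I+W)f$ and $\omega_f=2+2|Wf|^2$. We have

$$\mathbb E\,b_fb_f^T=I+\Delta,\qquad |D_f^{-1}b_f|^2\le\omega_f\le2+2N.$$

The fourth moments of $f$ give $\mathbb E\,\omega_fD_f^2=(4+4\|W\|_F^2)I+4\operatorname{off}(W^2)$, where $\operatorname{off}$ sets the diagonal to zero. Therefore

$$G_0^{-1}\,\mathbb E\,\omega_fD_f^2=\gamma I+B,\qquad0\le\gamma\le8,\quad\|B\|_F\le4. \tag{A.1}$$

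**Property (a).** Consider the Minkowski average

$$\mathcal J=\mathbb E_f\ D_f\{X+tI/G_0:\ X\in\hat{\mathcal C},\ \operatorname{Tr}X\le t\le2+2N\}D_f\ \subseteq\ \mathcal S_N^+.$$

Choosing $X=D_f^{-1}b_fb_f^TD_f^{-1}$ and $t=\omega_f$ shows that $\mathcal J$ contains $I+\Delta+\gamma I+B$. Let $\mathcal W$ consist of those $\Delta$ with $\|\Delta\|_F^2\le G$ for which both $\Delta$ and $-\Delta$ lie in

$$\mathcal J-[1,9]\,I-\{B:\|B\|_F\le4\}.$$

This set contains the unit ball of $\|\cdot\|_G$, and its elements satisfy $\|\Delta\|\le13$.

**Property (b).** Let

$$\mathcal Z=\{z\in\hat{\mathcal C}:\ \|z\|_F\le\operatorname{Tr}z\le G,\ \ D_fzD_f\in\hat{\mathcal C}\text{ for all }f\}.$$

It contains the required PSD matrices. For $z\in\mathcal Z$ and admissible $\Delta$, we have $b_f^Tzb_f\ge-\omega_f\langle D_f^2,z\rangle/G_0$. Averaging and using (A.1) gives $\langle\Delta,z\rangle\ge-13G$. Also, $\|z_-\|\le G/G_0$.

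If $\|z_-\|_F>13G/\sqrt{G_0}$, then $\Delta=\sqrt{G_0}\,z_-/\|z_-\|_F$ is admissible and has $\langle\Delta,z\rangle<-13G$, a contradiction. So $\|z_-\|_F\le13G/\sqrt{G_0}\le\sqrt G/8$.

Each construction uses $O(N^2)$ bounded portions of $\hat{\mathcal C}$, which gives the size bound. ∎

### A.2. Lemma 4.1

Choose $R$ with $\|R\|_G=\langle A,R\rangle=1/4$. Let $\varphi(x)$ equal $+\infty$ for $x<-1/2$, equal $x^2/2$ for $|x|\le1/2$, and equal $x/2-1/8$ for $x>1/2$. Minimize

$$\operatorname{Tr}\varphi(tZ-R)-t\langle R,Z\rangle\qquad\text{over }t\ge0.$$

Since $\|R\|\le1/4$, this convex function is coercive and is finite near $t=0$.

At a minimizer, write $tZ-R=W+z$ with $z=(tZ-R-I/2)_+$, so that $\|W\|\le1/2$. The subgradients of $\operatorname{Tr}\varphi$ there are the matrices $W-w$, where $w\succeq0$ is supported on the eigenspace of $W$ for the eigenvalue $-1/2$. By optimality, for some such $w$ the matrix $Z'=R-W+w$ satisfies $\langle Z',Z\rangle\le0$ and $\langle Z',tZ\rangle=0$. Expanding the last identity gives

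$$0=\|R\|_F^2-\|W\|_F^2+\langle R,z+w\rangle-\tfrac12\operatorname{Tr}(z+w).$$

Hence $\|W\|_F^2+\frac14\operatorname{Tr}(z+w)\le G/16$. It follows that $R\pm W\in\mathcal W$ and $z,w\in\mathcal Z$.

One of the numbers $\langle A,R\pm W\rangle$ is at least $1/4$, so $tZ$ or $Z'$ lies in $E(A)$. The hypothesis excludes both $Z'$ and $0$ from $E(A)$. Thus $tZ\in E(A)$ and $t>0$. ∎

## Appendix B. Proofs of Section 5

### B.1. Lemma 5.1

The claim is trivial if $\Lambda\ge N$, so assume $\bar\kappa>1$. Supposing the conclusion fails, we construct a set of size $N^{14}s$ with ratio below $\bar\kappa$.

**Strengthening the hypothesis.** Let $\chi(z)$ indicate that the direction of $z$ violates the lower bound in the hypothesis. Take $\rho^{-2}=8\log N$. For Gaussian $z$, hypercontractivity gives

$$\Pr[T_\rho\chi(z)>1/4]\le(4/\sqrt{200})^{1+1/\rho^2}\le N^{-8}.$$

If $T_\rho\chi(z)\le1/4$, then with probability at least $1/2$ over $g$, both vectors $x=\rho z\pm\sqrt{1-\rho^2}\,g$ satisfy $x^TYx\ge-|x|^2/N$ on $\mathcal Y$. Averaging over the two signs and over these $g$ gives

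$$\rho^2z^TYz\ge-\rho^2|z|^2/N-2\,\mathbb E\big(|g|^2/N+|g^TYg|\big)\ge-\rho^2|z|^2/N-8.$$

Also, $|z|^2\ge N/4$ except with probability $e^{-cN}$. So, with $\lambda=300\log N$, all but an $N^{-7}$ fraction of unit vectors $v$ satisfy

$$Nv^TYv\ge-\lambda\quad\text{for all }Y\in\mathcal Y. \tag{B.1}$$

**Averaging.** Averages of rotated copies also appear in an argument of Aubrun reported in [10]. Choose $Y_w\in\mathcal Y$ measurably, with $Nw^TY_ww>\Lambda$ when this is possible and $Y_w=0$ otherwise.

Let $O$ be a uniformly random $N\times n$ matrix with orthonormal columns. For a unit vector $u\in\mathbb R^N$, put $w=O^Tu/|O^Tu|$. By rotation invariance,

$$\mathbb E\,OY_wO^T=\alpha uu^T+\beta I,$$

with $\alpha,\beta$ independent of $u$. Since $|\alpha+N\beta|\le1$ and $|\alpha+\beta|\le1$, we have $|\beta|\le3/N$ and $\alpha\le2$. The direction $w$ is uniform and independent of $|O^Tu|^2$, whose mean is at least $1/2$. Hence $\alpha+\beta\ge\Lambda/(2000N)$, and so $\alpha\ge\Lambda/(4000N)$.

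For $m=N^6$ independent copies of $O$, let

$$\mathcal M=\frac1m\sum_{i=1}^mO_i\mathcal YO_i^T+\{B:\|B\|_F\le2/N\}.$$

Fix a $1/(4N)$-net of the unit sphere with at most $(13N)^N$ points. Apply Hoeffding's inequality to each matrix entry, with deviation $N^{-2}$, at each net point. With probability at least $1-e^{-N}$, it follows that $\mathcal M$ contains $\alpha uu^T+\beta I$ for every unit $u$. By (B.1), each fixed unit $v$ satisfies $Nv^TZv\ge-\lambda-2$ for all $Z\in\mathcal M$, with probability at least $1/2$.

**Intersecting.** Let $\mathcal M'$ be the intersection of $N^2$ independent copies of $\mathcal M$. With positive probability, it contains all matrices $\alpha uu^T+\beta I$ and satisfies the last inequality at every net point. Its elements have norm at most 2, so they satisfy $Z\succeq-(\lambda+3)I/N$.

The set $\{X:\operatorname{Tr}X=1,\ \alpha X+\beta I\in\mathcal M'\}$ therefore has ratio $\max\{1,(\lambda+6)/\alpha\}<\bar\kappa$. Its size is at most $N^{14}s$, a contradiction. ∎

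### B.2. Lemma 5.2

Write the subproblem as the minimization of a closed convex function $g(X)$ that is bounded on its compact domain. Let $m(u,v)$ be the optimal value after adding the constraint, with $m=\infty$ if the problem is infeasible. Let $t^*\le\infty$ be the least $1/400$-quantile of $m$, so that

$$\Pr[m\le t^*]\ge1/400\ge\Pr[m<t^*].$$

**Case $t^*>\min g$.** Let $K^*=\{X\in\operatorname{dom}g:g(X)\le t^*\}$. If $m(u,v)\ge t^*$, every point with $g<t^*$ violates the added constraint. Such points are dense in $K^*$ by convexity, so $\ell-p+\Gamma q\ge0$ on $K^*$.

By Markov's inequality, for all but a $1/200$ fraction of vectors $v$, this holds for at least half of the unit vectors $u\perp v$. Abbreviate $\nu=\nu(Y(X))$. By (2.1), $\mathbb E[\,|p|\mid v\,]\le12\nu$ and $\mathbb E|q|\le6\nu$. Averaging over that half of the vectors $u$ gives, for each such $v$,

$$\ell+24\nu+\Gamma q\ge0\quad\text{on }K^*.$$

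Averaging over these $v$ gives $\ell\ge-36\Gamma\nu$. Thus $h\ge\Gamma\nu$ on $K^*$, and $\Gamma q\ge-h$ on $K^*$ for each such $v$.

For every $M$, Lemma 5.1 now applies to

$$\mathcal Y_M=\{Y(X'):X'\in[0,M]\cdot K^*,\ h(X')\le\Gamma\}.$$

These sets increase with $M$. Letting $M\to\infty$, we find that all but a $1/1000$ fraction of vectors $u$ satisfy $p\le\Lambda h/\Gamma=h/8$ throughout $K^*$. With probability at least $1/400-1/1000$, this holds together with $m\le t^*$. The answer is then "infeasible" or lies in $K^*$, as required.

**Case $t^*=\min g$.** Replace $g$ by the Frobenius norm restricted to $\operatorname{argmin}g$. With the added constraint, this problem is feasible with probability at least $1/400$, so its quantile is finite. Whenever it is feasible, it has the same answer as the original problem. If its quantile exceeds its minimum, the first case applies. Otherwise the answer is $X_0$ with probability at least $1/400$. ∎

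### B.3. Theorem 5.3

**The instances.** Set

$$r=10L,\quad D=1200\,\Gamma r,\quad\theta=\sqrt{D/N},\quad a=\theta N=D/\theta,\quad J=\Big\lfloor\min\Big\{\frac{\log(1/\epsilon)}{4\theta},\frac ND\Big\}\Big\rfloor,$$

and $m=\lceil10^4L\rceil$. We show that more than $J/m$ rounds are needed. This gives the theorem because $\theta^{-1}\ge c\sqrt{\bar\kappa}/L$. One round is always needed, so we may assume $J\ge m$, and hence $\theta\le1/2$.

Choose a uniformly random orthonormal system $u_1,v_1,\dots,u_J,v_J$. Let $\Pi_j$ project onto the orthogonal complement of the first $j$ pairs. Define linear functionals of $X$ by

$$p_j=Nu_j^TXu_j,\qquad q_j=Nv_j^TXv_j,\qquad\sigma_j=p_j+\Gamma q_j,$$

$$\tau_0=\operatorname{Tr}X,\qquad\ell_0=a\tau_0,\qquad\tau_j=\tau_{j-1}-\sigma_j/N,\qquad\ell_j=\sigma_j-D\tau_{j-1}.$$

By [5], a second-order cone of dimension $k$ has a $(1+\delta)$-approximation described by $O(k\log(2/\delta))$ linear inequalities with auxiliary variables. So there is a polyhedral cone $\mathcal N$, described by $O(N^2\log N)$ inequalities, with

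$$\{(Y,t):(1+1/N)\nu(Y)\le t\}\subseteq\mathcal N\subseteq\{(Y,t):\nu(Y)\le t\}.$$

Put $c_j=2+j/J$. For $j\le J$, the $j$th constraint in the list consists of

$$(\Pi_{j-1}X\Pi_{j-1},\ c_j\tau_{j-1})\in\mathcal N\qquad\text{and}\qquad p_j-\Gamma q_j\ge\ell_{j-1}. \tag{B.2}$$

Constraint $J+1$ is $\ell_J\le0$. Let $\mathcal P_j$ be the cone defined by the first $j$ constraints. The two instances are $\mathcal P_J$ and $\mathcal P_{J+1}$.

**The margins.** Let $\operatorname{Tr}X=N$ and $e_j=\sigma_j-\ell_{j-1}$. The definitions give

$$\ell_j\pm a\tau_j=(1\mp\theta)(\ell_{j-1}\pm a\tau_{j-1}+e_j).$$

Consequently,

$$\ell_j=(1-\theta)^jaN+\sum_{i\le j}w^+_{j-i+1}e_i,\qquad a\tau_j=(1-\theta)^jaN-\sum_{i\le j}w^-_{j-i+1}e_i,$$

where $w_k^\pm=\frac12[(1+\theta)^k\pm(1-\theta)^k]\ge0$. The choice of $J$ ensures that

$$(1-\theta)^J\ge\sqrt\epsilon,\qquad2\Gamma N\epsilon\sum_{k\le J}w_k^\pm\le\frac{2\Gamma N\epsilon\,e^{2\theta J}}{\theta}\le\frac{\sqrt\epsilon\,aN}2. \tag{B.3}$$

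If $X\in\mathcal P_J$ and $X\succeq-\epsilon I$, then $e_j\ge2\Gamma q_j\ge-2\Gamma N\epsilon$. By (B.3), $\ell_J>0$. Hence $\lambda^*(\mathcal P_{J+1})\le-\epsilon$.

For the other instance, take

$$X=\epsilon I+\sum_jx_ju_ju_j^T+y\,\Pi_J,$$

where $x_j=\ell_{j-1}/N+(\Gamma-1)\epsilon$ is defined recursively and $y$ makes the trace equal to $N$. The linear inequalities in (B.2) are then tight, and $e_j=2\Gamma N\epsilon$. By (B.3), $\ell_j\ge0$ and $\tau_j\ge\sqrt\epsilon N/2\ge\epsilon N$.

Thus $x_j\ge0$. Also, $\sum_jx_j\le\sum_j\sigma_j/N=N-\tau_J$, so $y\ge0$ and $X\succeq\epsilon I$. Finally,

$$\nu(\Pi_jX\Pi_j)=\operatorname{Tr}(\Pi_jX)=\tau_j+(\Gamma-1)j\epsilon\le2\tau_j,$$

which gives the cone conditions in (B.2). Hence $\lambda^*(\mathcal P_J)\ge\epsilon$.

**When later constraints are invisible.** Suppose $X\in\mathcal P_j$, and write $\tau=\tau_{j-1}(X)\ge0$. We claim that $X\in\mathcal P_{J+1}$ provided

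$$\sigma_i+|p_i|+|q_i|\le D\tau/6\quad(i\ge j),\qquad|p_i|+\Gamma|q_i|\le D\tau/6\quad(i>j). \tag{B.4}$$

For $i\ge j$, put $k=i-j+1$ and $w=\sum_{l=j}^i(D\tau/6-\sigma_l)\ge\sum_{l=j}^i(|p_l|+|q_l|)$. Compression does not increase the Frobenius norm, and it changes the trace here by at most $w/N$. Therefore

$$\nu(\Pi_iX\Pi_i)\le c_j\tau+\frac wN,\qquad\tau_i=\Big(1-\frac{kD}{6N}\Big)\tau+\frac wN\ge\frac56\tau.$$

For $i<J$, using $1/J\ge D/N$, we have

$$c_{i+1}\Big(1-\frac{kD}{6N}\Big)\ge c_j+\frac{kD}{2N}\ge\Big(1+\frac1N\Big)c_j.$$

So all later cone conditions hold. Moreover, $\ell_i\le D\tau/6-5D\tau/6\le-D\tau/6$ for $i\ge j$. With (B.4), this gives all later linear inequalities, including $\ell_J\le0$. The claim follows.

**One subproblem.** Fix a subproblem that depends only on the first $j_0$ pairs, with $j_0+m\le J$. Call it *settled at $j$* if its answer on $\mathcal P_j$ is "infeasible" or lies in $\mathcal P_{J+1}$. The oracle's response is then the same on $\mathcal P_j,\dots,\mathcal P_{J+1}$.

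For $j_0<j\le j_0+m$, condition on the first $j-1$ pairs. Impose $\mathcal P_{j-1}$ and the cone condition in (B.2), bounding the auxiliary variables by a large ball. If this is infeasible, the subproblem is settled at $j$. Otherwise let $X_0$ be its answer. Apply Lemma 5.2 with $\ell=\ell_{j-1}$ and with $Y(X)$ the compression of $X$ to the range of $\Pi_{j-1}$. Except with probability $(1-10^{-3})^m\le e^{-10L}$, infeasibility or the conclusion of the lemma occurs for some $j$.

The matrix $X_0$ depends only on the first $j-1$ pairs, and the answer on $\mathcal P_j$ depends only on the first $j$. Both satisfy $\nu(\Pi_{j-1}X\Pi_{j-1})\le3\tau$, and hence $\nu(\Pi_jX\Pi_j)\le9\tau$. By (2.1) and Markov's inequality, the bounds

$$|p_i|,\ |q_i|\le100\,r\tau$$

hold at $X_0$ for all $i\ge j$, and at the answer for all $i>j$, except with probability $4Je^{-r}\le Ne^{-10L}$. They imply (B.4) for those indices.

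It remains to check the index $i=j$ when the answer satisfies $h\ge0$ and $p\le h/8$. In that case $\Gamma q\le p-\ell\le-7h/8+100\Gamma\nu$. Since $\Gamma q+|q|$ is increasing and sublinear in $q$,

$$(p+|p|)+(\Gamma q+|q|)\le h/4+(-h/4+200\Gamma\nu)\le600\Gamma\tau\le D\tau/6.$$

So the subproblem is settled at some $j\le j_0+m$, except with probability $(1+N^2)e^{-10L}$.

**All rounds.** Suppose the algorithm uses $T\le J/m$ rounds, and fix its random bits. Simulate it by responding in round $t$ as if the instance were $\mathcal P_{tm}$. The subproblems of round $t$ then depend only on the first $(t-1)m$ pairs.

There are at most $NB$ subproblems. With probability at least $0.9$, each subproblem of each round $t$ is settled at some $j\le tm$. In that event, the real runs on $\mathcal P_J$ and $\mathcal P_{J+1}$ both coincide with the simulation. The success probability on a random choice between the two instances is thus at most $0.55$, a contradiction. ∎

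### B.4. Theorem 5.4

Put $T=\lfloor\sqrt{N/(32000\Gamma)}\rfloor$ and $a=8000\,\Gamma T$. We may assume $T\ge1$. We respond to $T$ subproblems consistently with two subspaces, one with $\lambda^*\ge1/2$ and one with $\lambda^*\le-1$.

**The state.** We maintain:

- a list of linear equations, initially empty;
- the span $\mathcal E$ of the matrices returned so far, on which all these equations hold;
- a matrix $Q\perp\mathcal E$, initially $aI$;
- a matrix $\Xi\in\mathcal E$, initially $0$;
- orthonormal pairs $(u_i,v_i)$, one for each equation.

Equations are only appended, so earlier responses stay valid. Let $\Pi$ project onto the orthogonal complement of the pairs, and let $n\ge N/2$ be its rank. For a unit vector $w$ in its range, put $Z(w)=Nww^T-(N/n)\Pi$, and let $\xi(w)$ be the orthogonal projection of $Z(w)$ onto $\mathcal E$.

Let $X^\perp$ be the component of $X$ orthogonal to $\mathcal E$. Let $Y(X)$ be the traceless part of the compression of $X^\perp$ to the range of $\Pi$. Put $\ell(X)=\langle Q,X\rangle$ and $\nu=\nu(Y(X))\le\|X^\perp\|_F$. Then

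$$Nw^TY(X)w=\langle Z(w)-\xi(w),X\rangle.$$

By (2.1), $\mathbb E\langle Z(w),F\rangle^2\le8\|F\|_F^2$ for each fixed $F$. So after $t$ subproblems, $\mathbb E\|\xi(w)\|_F^2\le8t$.

**Responding.** Let $X_0$ be the answer under the current equations. If it is "infeasible", report that. If $|\ell|\le300\Gamma\nu$ at $X_0$, return $X=X_0$ and set $\mu=0$.

Otherwise, suppose $\ell>300\Gamma\nu$ at $X_0$. The opposite sign is treated by applying Lemma 5.2 to $(-Y,-\ell)$. Choose $(u,v)$ so that the conclusion of Lemma 5.2 holds and

$$p-\Gamma q<\ell\text{ at }X_0,\qquad\|\xi(u)\|_F,\|\xi(v)\|_F\le300\sqrt t,\qquad|\langle\xi(v),\Xi\rangle|\le300\|\Xi\|_F.$$

This is possible because, by Chebyshev's inequality, the extra conditions fail with total probability at most $56/300^2<10^{-3}$.

Append the equation $p-\Gamma q=\ell$, which holds on $\mathcal E$. Since $X_0$ violates the inequality $p-\Gamma q\ge\ell$, convexity shows that the equation and the inequality give the same answer. Return it. If it is a matrix $X$, then $X\ne X_0$, so Lemma 5.2 gives

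$$\ell\ge-100\Gamma\nu,\qquad\ell+2\Gamma q=2p-\ell\le100\Gamma\nu.$$

Hence some $\mu\in[0,2\Gamma]$ has $|\ell+\mu q|\le100\Gamma\nu$ at $X$.

Whenever a matrix $X$ is returned, update

$$Q\leftarrow Q+\mu(Z(v)-\xi(v))-(\ell+\mu q)\frac{X^\perp}{\|X^\perp\|_F^2},\qquad\Xi\leftarrow\Xi+\mu\,\xi(v),$$

and add $X$ to $\mathcal E$. Terms containing $\mu$ are omitted if $\mu=0$, and the last term of $Q$ is omitted if $X^\perp=0$. That term has Frobenius norm at most $300\Gamma$, and it restores $Q\perp\mathcal E$.

Expanding $\|\Xi+\mu\xi(v)\|_F^2$ shows by induction that $\|\Xi\|_F\le1200\,\Gamma t$. Therefore, at all times,

$$Q=aI+\sum_i\mu_iNv_iv_i^T+\Delta,\qquad0\le\mu_i\le2\Gamma,\quad\|\Delta\|\le(4+1200+300)\Gamma T\le a/4. \tag{B.5}$$

**The negative instance.** After $T$ subproblems, append the equation $\langle Q,X\rangle=0$. By (B.5), $Q\succeq(3a/4)I$ and $\operatorname{Tr}Q\le3aN/2$. So $Q-\beta I\succeq0$ for $\beta=\operatorname{Tr}Q/(2N)$. Any $X\perp Q$ of trace $N$ then satisfies $0\ge\beta N(1+\lambda_{\min}(X))$. Hence $\lambda^*\le-1$.

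**The positive instance.** Append nothing. By (B.5) and the choice of $(u_i,v_i)$, the $i$th equation is $Nu_i^TXu_i=\langle B_i,X\rangle$, where $B_i$ is the sum of three terms:

- the matrix $aI$;
- a matrix of operator norm at most $a/2$;
- a nonnegative combination of the matrices $v_jv_j^T$, of trace at most $2\Gamma NT$.

For $X=I+\sum_jx_ju_ju_j^T$, the equations read $x=b+Fx$, with

$$b_i=\operatorname{Tr}B_i/N-1\in[0,2a],\qquad F_{ij}=u_j^TB_iu_j/N\in[0,2a/N].$$

Since $4aT\le N$, the row sums of $F$ are at most $1/2$. The series $x=\sum_{k\ge0}F^kb$ thus gives a solution with entries in $[0,4a]$. Then $X\succeq I$ and $\operatorname{Tr}X\le2N$, so $\lambda^*\ge1/2$.

The algorithm receives the same responses on both instances, so it needs more than $T$ subproblems. ∎

## Appendix C. Proof of Proposition 6.1

**Part (a).** Let $f$ be a logarithmically homogeneous self-concordant barrier of parameter $\vartheta_f$ for a cone $K$. Let $\|\cdot\|_x$ be its Hessian norm at an interior point $x$. We use three standard facts [15]:

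- $\langle-\nabla f(x),x\rangle=\vartheta_f$;
- $\|z\|_x\le\langle-\nabla f(x),z\rangle$ for $z\in K$;
- $x+z\in K$ whenever $\|z\|_x\le1$.

Let $\mathcal C=\pi\{y:F_i(y)\in K_i,\ i\le s\}$ have ratio $\kappa$, and let $f_i$ be the barriers. Restrict $y$ to the affine hull of the feasible set. Then add to each $F_i$ a small interior point of $K_i$. By compactness, the enlarged feasible set is bounded and strictly feasible, and its image has ratio at most $\kappa+1$.

For unit $u$, choose a feasible $y(u)$ measurably with $\pi y(u)=uu^T$. Let $y^c$ minimize $\sum_if_i(F_i(y))$, and put $y^\circ=(y^c+\mathbb Ey(u))/2$. Give the $i$th block the Hessian norm at $F_i(y^\circ)$, and let $\zeta_i=-\nabla f_i(F_i(y^\circ))$.

The numbers $\langle\zeta_i,F_i(y^c)\rangle$ and $\mathbb E\langle\zeta_i,F_i(y(u))\rangle$ are nonnegative and sum to at most $2\vartheta$. Optimality of $y^c$ gives

$$\sum_i\langle-\nabla f_i(F_i(y^c)),F_i(y(u))\rangle\le\vartheta s.$$

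By the last two facts, $\vartheta s\,F_i(y^c)-F_i(y(u))\in K_i$. So the norm of $F_i(y(u))$ has mean at most $2\vartheta$ and supremum at most $2\vartheta^2s$. For $r=\log(4\vartheta s)$, its $L^{r/(r-1)}$ norm is therefore at most $2e\vartheta$.

Let $\tilde y(u)$ be the coordinatewise $L^2$ projection of $y(u)$ onto the traceless quadratic forms in $u$. Let $P_i(u)$ be the same projection of $F_i(y(u))$. It is the image of $\tilde y(u)$ under the linear part of $F_i$.

By (2.1), traceless quadratic forms satisfy $\|\cdot\|_{L^r}\le2r\|\cdot\|_{L^2}$. Minkowski's inequality extends this to forms with values in a Euclidean space. Hölder's inequality now gives

$$\|P_i\|_{L^2}^2=\mathbb E\langle F_i(y(u)),P_i(u)\rangle\le2e\vartheta\cdot2r\,\|P_i\|_{L^2},$$

where the inner product is the Hessian one. Hence $\|P_i\|_{L^r}\le8e\vartheta r^2$. By Markov's inequality and a union bound, with probability at least $1/2$ every $P_i(u)$ has norm at most $R=60\vartheta r^2$.

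For such $u$, the point $y^\circ-\tilde y(u)/R$ is feasible. Its image is $\pi y^\circ-(uu^T-I/N)/R$, so

$$u^T(\pi y^\circ)u+\frac{\kappa+1}N\ge\frac{1-1/N}R.$$

The left side is nonnegative for all $u$ and has mean $(\kappa+2)/N$. Thus $3\kappa\ge\kappa+2\ge(N-1)/(2R)$.

**Part (b).** For an $N\times\vartheta$ standard Gaussian matrix $O$,

$$\mathbb E\,OO^TXOO^T=\vartheta(\vartheta+1)X+\vartheta(\operatorname{Tr}X)I.$$

By Carathéodory's theorem, this linear map of $X$ is a convex combination of at most $N^4$ maps $X\mapsto O_iO_i^TXO_iO_i^T$. So the constraints $\operatorname{Tr}X=1$ and $O_i^TXO_i\succeq0$ imply $X\succeq-I/(\vartheta+1)$. They hold for every PSD matrix of unit trace, and they define a bounded set. ∎
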